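\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\UOP}{\mathrm{UOP}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\NPL}{\mathbf{NP}[\log^2 n]}

\title{A Complexity Trichotomy for Uniform Occlusion Robustness of
Binarized Neural Networks with Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A \emph{Binarized Neural Network} (BNN)~\cite{bnn} has weights $\pm1$ and sign
activations. Finding an input on which such a network violates a specification is
NP-complete~\cite{cheng}. Goyal and Dutta~\cite{gd} identified a tractable case,
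\emph{uniform occlusion}, in which one rectangle of the image is painted in a single
colour $c$. The same case is NP-complete for ReLU networks~\cite{occrob}. It is easy for
BNNs because only the first hidden layer sees $c$, so the output has at most one
breakpoint for each neuron of that layer. This reason disappears when the network has
real-valued \emph{shortcuts}, a standard means of improving the accuracy of
BNNs~\cite{bireal}. Each layer then receives, besides its binary input, $\lambda$ times
the real input of the previous layer. We call $\lambda$ the \emph{gain}. The gains $1$,
$1/2$ and $1/\sqrt2$ all occur in work on residual networks~\cite{he,karras}, and the
theorem of~\cite{gd} is the case $\lambda=0$.

We determine how far that theorem extends. Let $B_\lambda(n)$ be the largest number of
intervals into which a network with $n$ parameters can cut the line of colours. The
answer depends on the arithmetic of the gain:

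\begin{center}
\begin{tabular}{lll}
\toprule
Gain & $B_\lambda(n)$ & Non-robustness ($\lambda$ algebraic)\\
\midrule
$\lambda=0$, or $1/|\lambda|$ is $1$, Pisot or Salem & $n^{O(1)}$ & in $\mathbf P$\\
any other algebraic $\lambda$ with $|\lambda|<1$ &
 $\exp\bigl((1+o(1))\frac{\ln^2 n}{2\ln\theta}\bigr)$ & $\NPL$-complete\\
transcendental $\lambda$ with $|\lambda|<1$ & $n^{\omega(1)}$ to $\exp(O(\log^4n))$ & \\
$|\lambda|>1$ & $2^{\Theta(n)}$ & $\NP$-complete\\
\bottomrule
\end{tabular}
\end{center}

Here $\theta=\ln M/\ln(|\lambda|M)$, where $M$ is the Mahler measure of $1/|\lambda|$,
and $\NPL$ is polynomial time with $O(\log^2n)$ nondeterministic bits. First, the
polynomial-time theorem extends to identity shortcuts, to gain $1/2$, and to the inverse
of the golden ratio. Second, gains such as $2/3$ and $1/\sqrt2$ give a problem that is
complete for a class between $\mathbf P$ and $\NP$, and we find the exact leading constant
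in $\ln B_\lambda(n)$. Third, no real gain with $|\lambda|<1$ allows more than
quasi-polynomially many intervals. Every entry of the table is unconditional. The lower
bounds use fully connected networks with weights $\pm1$ and an image of four pixels.

Apart from~\cite{gd}, the closest work is that of Kong et al.~\cite{kong}. They prove
that a threshold network of width $N$ and depth $L$ has at most $N+1$ pieces along a line,
and that skip connections with arbitrary real weights raise the maximum to $(N+1)^L$.
Nguyen et al.~\cite{nguyen} prove a quadratic bound for one leaky integrate-and-fire
neuron, which feeds back only to itself. Their bound is the same for every leak. Our
constructions use bit extraction~\cite{bmm}. The difficulty with binary weights is that a
bit read in layer $l$ cannot be subtracted from the colour before roughly layer
$\theta l$, and the quasi-polynomial regime comes from this delay. The number-theoretic
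methods are classical. We use the separation inequality of Liouville and
Garsia~\cite{garsia}, and Gelfond's idea that polynomials which are very small at one
point share a factor~\cite{gelfond}. Small values of polynomials with bounded
coefficients, and reduction to bounded coefficients, are studied in~\cite{feng,adj}.

Section~2 fixes the model and collects the facts that we need. Section~3 treats the four
kinds of gain in turn and ends with an example.

\section{Background}

We define the networks, the decision problem and the quantity $B_\lambda(n)$, and then
recall some number theory and complexity theory. Implied constants may depend on
$\lambda$.

\subsection{Binarized Neural Networks with Shortcuts}

Let $\operatorname{sign}(v)$ be $+1$ for $v\ge0$ and $-1$ for $v<0$. A BNN of width $N$,
depth $L$ and gain $\lambda\in\R$ maps an image $x$ to a label by
\begin{align*}
h^0&=W^0x,\\
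z^l&=h^{l-1}+b^l,\qquad s^l=\operatorname{sign}(z^l) &&(1\le l\le L),\\
h^l&=\lambda h^{l-1}+W^ls^l &&(1\le l<L),\\
\Psi(x)&=\mathrm{ARGMAX}(W^Ls^L+b^{L+1}).
\end{align*}
The vectors $h^l,z^l,s^l$ have $N$ entries, and ties in ARGMAX are broken by a fixed
rule. Every entry of every $W^l$ is $+1$ or $-1$. Each neuron has its own rational bias.
The \emph{size} $n$ is the number of weights and biases, so both $NL$ and the number of
pixels are at most $n$. For $\lambda=0$ this is an ordinary BNN.

\subsection{Uniform Occlusion and Robustness}

Fix a rectangular window in the image. For $c\in\R$, let $x(c)$ be the image $x$ with
every pixel of the window set to $c$.

\begin{definition}[$\UOP(\lambda)$]
The input is a BNN $\Psi$ of gain $\lambda$, a rational image $x$, and the dimensions of a
window. The question is whether $\Psi(x(c))\ne\Psi(x)$ for some position of the window and
some colour $c$.
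\end{definition}

As in~\cite{gd}, the colour ranges over $\R$. All our results also hold for the range
$[0,255]$: the algorithms can intersect every interval with it, and the lower bounds need
only colours in $[0,1]$.

\subsection{Cells and Breakpoints}

Fix the network, the image and the position. An \emph{$l$-cell} is a maximal set of colours
on which $s^1,\dots,s^l$ are constant. The only $0$-cell is $\R$, and the label is constant
on each $L$-cell. We let $B_\lambda(n)$ be the maximum number of $L$-cells over all
networks of gain $\lambda$ and size at most $n$, all images and all windows.
By~\cite{gd,kong}, $B_0(n)\le n+1$. From now on $\lambda\neq0$, and we write
\[
\beta=1/|\lambda|,\qquad \varepsilon=\lambda/|\lambda|.
\]
Since $\lambda^{-l}h^l=\lambda^{-(l-1)}h^{l-1}+\beta^l\varepsilon^lW^ls^l$, neuron $k$ of
layer $l$ satisfies
\begin{equation}\label{eq:unroll}
\lambda^{1-l}z^l_k(c)=m_kc+q_{l,k}+\sum_{i=1}^{l-1}a_{k,i}(c)\,\beta^i .
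\end{equation}
Here $m_k$ is an integer with $|m_k|\le n$, the number $q_{l,k}$ does not depend on $c$,
and $a_{k,i}=\varepsilon^i(W^is^i)_k$ is an integer with $|a_{k,i}|\le N$. If $m_k\ne0$,
the \emph{breakpoints} of the neuron are the colours with $z^l_k(c)=0$. If $m_k=0$, it has
none.

\begin{lemma}[Counting Cells]\label{lem:cells}
Every $l$-cell is an interval, possibly a point, and every $(l-1)$-cell contains at most
$N+1$ of them. If an interval $I$ lies in a $u$-cell and $v>u$, then $I$ meets at most
$1+Z$ of the $v$-cells, where $Z$ is the total number of breakpoints in $I$ of the neurons
of layers $u+1,\dots,v$.
\end{lemma}

\begin{proof}
Refine the partition by one neuron at a time, in the order of the layers. On each current
part the sum in~\eqref{eq:unroll} is constant, so $z^l_k$ is affine. Its sign splits the
part into at most two intervals, and it splits the part only if the part contains a
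breakpoint of the neuron. A neuron of layer $l$ has at most one breakpoint in an
$(l-1)$-cell.
\end{proof}

This proof is also an algorithm, which we call \emph{refinement}. It stores each part with
its sign pattern, its endpoints, and whether they belong to it. Suppose that $\lambda$ is a
fixed algebraic number, or a rational number given in the input. By~\eqref{eq:unroll}, every
breakpoint is an element of $\Q(\lambda)$ with polynomially many bits, and such numbers can
be compared in polynomial time. Refinement therefore takes polynomial time for each part
that it outputs.

\subsection{Algebraic Numbers}\label{sec:alg}

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.
The \emph{Mahler measure} of $P=a\prod_i(X-\alpha_i)$ is
$M(P)=|a|\prod_i\max(1,|\alpha_i|)$. It is multiplicative, it is at least $1$ on nonzero
integer polynomials, and $M(P)\le\|P\|\le2^{\deg P}M(P)$; see~\cite[Section~1.6]{bg}.

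Let $\beta\ge1$ be algebraic. Write its primitive minimal polynomial over $\Z$ as
$f=f_d\prod_{i=1}^d(X-\beta_i)$, with $f_d>0$ and $\beta_1=\beta$. Put
\[
M=M(f),\qquad \rho=\beta/M\le1 .
\]
Then $\rho=1$ exactly when $f_d=1$ and $|\beta_i|\le1$ for all $i\ge2$. Such a $\beta>1$ is
a \emph{Pisot number} if all these inequalities are strict, and a \emph{Salem number}
otherwise. The integers $2,3,\dots$ are Pisot numbers.

If $P\in\Z[X]$ has degree at most $D$ and $P(\beta)\ne0$, then the resultant of $f$ and $P$
is a nonzero integer. Hence
\begin{equation}\label{eq:liouville}
f_d^{\,D}\prod_{i=1}^d|P(\beta_i)|\ge1,
\qquad\text{and so}\qquad |P(\beta)|\ge\|P\|^{1-d}\rho^D .
\end{equation}
The second inequality uses $|P(\beta_i)|\le\|P\|\max(1,|\beta_i|)^D$ for $i\ge2$.

\subsection{Limited Nondeterminism}

The class $\NPL$, also written $\beta_2\mathbf P$~\cite{kf,dt}, consists of the languages
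accepted in polynomial time with $O(\log^2m)$ nondeterministic bits on inputs of length
$m$. Writing the verifier as a circuit reduces any such language to the satisfiability of a
circuit with $m^{O(1)}$ gates and $O(\log^2m)$ inputs. Completeness refers to
polynomial-time many-one reductions.

A complete problem is solvable in time $m^{O(\log m)}$, so it is not NP-hard unless all of
$\NP$ is solvable in such time. If it is in $\mathbf P$, then by padding, satisfiability of
circuits with $r$ inputs and $g$ gates is decidable in time $2^{O(\sqrt r)}g^{O(1)}$.

\section{Computational Complexity Results}

\subsection{Problem 1: Gains of Absolute Value Greater than One}

\subsubsection*{Membership in NP}

Let $\lambda$ be algebraic. The certificate is a position and a sign pattern
$s^1,\dots,s^L$. By~\eqref{eq:unroll}, the pattern occurs if and only if a system of $NL$
linear inequalities in the one unknown $c$ is solvable. The verifier checks this, and
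checks that $s^L$ gives a label other than $\Psi(x)$.

\subsubsection*{NP-Hardness Proof}

We build the gadgets for an arbitrary gain $\lambda\ne0$, because all the later lower bounds
use them too.

\begin{definition}[Register Program]
A program with $R$ registers, $T$ steps and height $H$ acts on $y\in\R^R$. Each register
starts at $c$ (a \emph{colour register}) or at $0$. In step $l=1,\dots,T$, each register $k$
is first \emph{read} against a gap $(\tau,\tau')$, where $\tau<\tau'$ are specified for
that step and register. The read returns a bit $\sigma_k$, which is $0$ if $y_k\le\tau$, is
$1$ if $y_k\ge\tau'$, and may be either value otherwise. Then
\[
y\leftarrow y+\beta^lA^l\sigma ,
\]
where $A^l$ is a specified integer matrix with entries in $[-H,H]$. The output is one
further read of a designated register.
\end{definition}

Gaps that we do not specify are arbitrary, and matrix entries that we do not specify are
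zero. All programs will run on the $2\times2$ image $x=0$, with a window that covers it.

\begin{lemma}[Programs are Networks]\label{lem:sim}
For every program there is a BNN of gain $\lambda$ and size $O(H^2R^2T)$, with labels $0$
and $1$, whose label on $x(c)$ is the output of a run of the program on $c$. For fixed
algebraic $\lambda$ and gaps with endpoints in $\Q(\lambda)$, it can be computed in time
polynomial in $H$ and the length of the program.
\end{lemma}

\begin{proof}
Take depth $T+1$. In each layer, represent each register by $2H$ neurons with identical
incoming weights and biases. The input weights are $(1,1,1,1)$ for a colour register and
$(1,1,-1,-1)$ for any other. In $W^l$, choose the $2H$ weights from the copies of register
$j$ to a copy of register $k$ so that their sum is $2\varepsilon A^l_{kj}$. This is
possible because it is an even integer in $[-2H,2H]$.

Define bits by $s^l_k=\varepsilon^{l-1}(2\sigma^l_k-1)$, and let $y^l$ be the register
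contents after $l$ steps with these bits. Then
\[
\lambda^{-l}(W^ls^l)_k=2\beta^l\sum_jA^l_{kj}(2\sigma^l_j-1).
\]
By induction, $\lambda^{-l}h^l_k=4y^l_k-e^l_k$, where
$e^l_k=2\sum_{i\le l}\beta^i\sum_jA^i_{kj}$ does not depend on $c$. Hence
\[
z^l_k=\lambda^{l-1}(4y^{l-1}_k-e^{l-1}_k)+b^l_k .
\]
This is an affine function of $y_k^{l-1}$ whose slope has sign $\varepsilon^{l-1}$. Choose
a rational $b^l_k$ that puts its zero strictly inside the gap. Then $\sigma^l_k$ is a valid
result of the read. For algebraic $\lambda$, approximation to polynomially many bits finds
such a bias.

The two logits have bias $0$. Their weights from the copies of the output register sum to
$2$ and $-2$ respectively, and their weights from the copies of any other register sum
to $0$.
\end{proof}

To extract bits from $c$, a program has to subtract the bits that it has already found. The
next definition records when it can do so.

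\begin{definition}[Schedule]
A schedule with $r$ bits, $T_0$ steps, height $H\ge2$ and width $w$ consists of positive
numbers $\delta_1,\dots,\delta_r$, a partition of $\{1,\dots,r\}$ into consecutive blocks
$J_1,\dots,J_\nu$, and a partition of $\{1,\dots,T_0\}$ into consecutive periods
$S_1,U_1,\dots,S_\nu,U_\nu$, such that
\begin{enumerate}[label=(\roman*)]
\item $\delta_1\le1/2$ and $\delta_{i+1}\le\delta_i/2$ for all $i<r$;
\item $2^{|J_j|}\le w|S_j|$ for all $j$;
\item for $i\in J_j$ we have $\delta_i=\sum_{l\in U_j}p_{i,l}\,\beta^l$ with integers
$|p_{i,l}|\le H$.
\end{enumerate}
\end{definition}

Repeated use of (i) gives
\begin{equation}\label{eq:tail}
\sum_{i<i'\le e}\delta_{i'}\le\delta_i-\delta_e\qquad(i\le e).
\end{equation}
So the colours $c_t=\sum_it_i\delta_i$, for $t\in\{0,1\}^r$, lie in $[0,1]$ and increase in
the lexicographic order of $t$.

\paragraph{Reduction Construction}
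Take a schedule and a circuit $\varphi$ with $r$ inputs and $g$ NAND gates. The program has
$T=T_0+g$ steps. It has $w$ pairs of colour registers, which always hold a common value
$y$. It also has one memory register for each input and each gate, and one register that
stays $0$. The last is read against $(-1,0)$ and supplies the constant bit $1$.

Each memory register will always be either $0$ or at least $\mu=\min(1,\beta^T)$. We read
it against $(0,\mu)$, so its reads are never ambiguous. For $j=1,\dots,\nu$ we perform
Steps~1 and~2, and then we perform Step~3.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4em]
\item \textbf{Scan Gadget.} Let $e=\max J_j$. For $v\in\{0,1\}^{J_j}$ put
$y_v=\sum_{i\in J_j}v_i\delta_i$. By (ii), we can give each $v$ its own combination of a
step $l\in S_j$ and a pair of colour registers. In that step, read the pair against the
gaps
\[
(y_v-\delta_r,\ y_v)\qquad\text{and}\qquad(y_v+\delta_e-\delta_r,\ y_v+\delta_e),
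\]
with results $\sigma$ and $\sigma'$. Put $\chi_v=\sigma-\sigma'$. Add $\beta^l\chi_v$ to
the memory register of each input $i\in J_j$ with $v_i=1$.

\item \textbf{Subtraction Gadget.} Let $\hat t_i$ be the bit read from the memory register
of input $i$. In each step $l\in U_j$, subtract $\beta^l\sum_{i\in J_j}p_{i,l}\hat t_i$
from every colour register.

\item \textbf{NAND Gadget.} Treat the gates in topological order, one in each step. If the
inputs of the gate of step $l$ read $\sigma_a$ and $\sigma_b$, add
$\beta^l(2-\sigma_a-\sigma_b)$ to its register. The register stays $0$ exactly when
$\sigma_a=\sigma_b=1$. The program outputs the register of the output of $\varphi$.
\end{enumerate}

\paragraph{Correctness of the Reduction}

\begin{lemma}[Extraction]\label{lem:extract}
On every colour, the program outputs $\varphi(\hat t)$ for some $\hat t\in\{0,1\}^r$. On
the colour $c_t$ it outputs $\varphi(t)$.
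\end{lemma}

\begin{proof}
If $\sigma'=1$ in Step~1, then $y>y_v+\delta_e-\delta_r\ge y_v$, so $\sigma=1$. Thus
$\chi_v\in\{0,1\}$ in every run, and each memory register is $0$ or at least $\mu$. The
register of an input $i\in J_j$ does not change after $S_j$. So $\hat t_i$ is well defined,
and the output is $\varphi(\hat t)$.

Now let $c=c_t$, and suppose that $y=\sum_{i\ge\min J_j}t_i\delta_i$ at the start of $S_j$.
This holds for $j=1$. Let $u$ be the restriction of $t$ to $J_j$. By~\eqref{eq:tail}, we
have $y_u\le y\le y_u+\delta_e-\delta_r$, and $|y_u-y_v|\ge\delta_e$ for $v\ne u$. Hence
$(\sigma,\sigma')$ is $(1,0)$ if $v=u$, is $(1,1)$ if $y_v<y_u$, and is $(0,0)$ if
$y_v>y_u$. Therefore $\hat t_i=t_i$ on $J_j$. By (iii), Step~2 subtracts exactly $y_u$,
which gives the hypothesis for $j+1$.
\end{proof}

\begin{corollary}\label{cor:schedule}
A schedule has the following two consequences.
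\begin{enumerate}[label=(\alph*)]
\item Some network of size $O(H^2(w+r)^2T_0)$ has labels that alternate along $2^r$
increasing colours. In particular, it has at least $2^r$ cells.
\item For each circuit $\varphi$ with at most $r$ inputs and $g$ gates, the construction
gives an instance of $\UOP(\lambda)$ of size $O(H^2(w+r+g)^2(T_0+g))$ whose answer is yes
if and only if $\varphi$ is satisfiable.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\varphi(t)=t_r$. For (b), output a fixed yes-instance if
$\varphi(0,\dots,0)=1$. Otherwise the image $x=x(0)$ has label $0$, and by
Lemma~\ref{lem:extract} some colour gives label $1$ exactly when $\varphi$ is satisfiable.
\end{proof}

\paragraph{Complexity}
Let $|\lambda|>1$, so that $\beta<1$. Fix an integer $K\ge2$ with $\beta^K\le1/2$. Put
$\delta_j=\beta^{Kj}$, $J_j=\{j\}$ and $U_j=\{Kj\}$, and let $S_j$ be the $K-1$ steps
before $U_j$. This is a schedule with $r$ bits, $Kr$ steps, height $2$ and width $1$. For
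algebraic $\lambda$, Corollary~\ref{cor:schedule}(b) is therefore a polynomial-time
reduction from circuit satisfiability.

For counting cells, one colour register is enough. In step $Kj$, for each $j<r$, read it
against $(\delta_j-\delta_r,\delta_j)$ and subtract $\delta_j\sigma$. Read the output
against $(0,\delta_r)$. By~\eqref{eq:tail}, the output on $c_t$ is $t_r$. This gives $2^r$
cells with size $O(r)$. In the other direction, Lemma~\ref{lem:cells} allows at most
$(N+1)^L\le2^n$ cells. We have proved the following.

\begin{theorem}\label{th:np}
If $|\lambda|>1$, then $B_\lambda(n)=2^{\Theta(n)}$. If $\lambda$ is also algebraic, then
$\UOP(\lambda)$ is $\NP$-complete.
\end{theorem}

\subsection{Problem 2: Identity, Pisot and Salem Gains}

\begin{theorem}\label{th:poly}
Let $1/|\lambda|$ be $1$, a Pisot number or a Salem number, and let $d$ be its degree. Then
$B_\lambda(n)=O(n^{d+3})$, and $\UOP(\lambda)$ is in $\mathbf P$. For $d\ge3$ we also have
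$B_\lambda(n)=\Omega(n^{\lfloor(d-1)/2\rfloor/6})$, so the exponent has to grow linearly
with $d$.
\end{theorem}

\subsubsection*{Proof of Polynomial-Time Solvability}

Every layer can now create breakpoints. We show that those of one neuron are far apart. The
next two lemmas hold for every real $\beta\ge1$.

\begin{lemma}[Base Intervals]\label{lem:base}
The line can be partitioned into at most $4n+1$ \emph{base intervals}. Each base interval
$J$ lies in a $u$-cell for some $u=u(J)$ such that either $u=L$ or $|J|\le2n\beta^u$.
\end{lemma}

\begin{proof}
Let $m_k\neq0$. By~\eqref{eq:unroll}, the breakpoints of neuron $k$ of layer $l$ lie in the
closed interval with centre $-q_{l,k}/m_k$ and radius $n\beta^{l-1}$. Call it the
\emph{zone} of the neuron. The endpoints of the zones cut $\R$ into at most $2n$ points and
$2n+1$ open intervals. For a point, take $u=L$.

An open interval $J$ of this partition is contained in each zone that it meets. If it meets
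none, take $u=L$. Otherwise let $u+1$ be the first layer with a zone that contains $J$, so
that $|J|\le2n\beta^u$. In both cases layers $1,\dots,u$ have no breakpoint in $J$, and
Lemma~\ref{lem:cells} puts $J$ in one $u$-cell.
\end{proof}

\begin{lemma}[Differences of Breakpoints]\label{lem:diff}
Let $c\ne c'$ be breakpoints of neuron $k$ of layer $l$ that lie in the same $v$-cell, where
$v<l$. Then $m_k(c-c')=\beta^vP(\beta)$ for some $P\in\Z[X]$ with $\deg P\le l-v$ and
$\|P\|\le2n$.
\end{lemma}

\begin{proof}
Subtracting the two instances of~\eqref{eq:unroll} gives
$m_k(c-c')=\sum_{i<l}(a_{k,i}(c')-a_{k,i}(c))\beta^i$. The terms with $i\le v$ vanish, and
each of the other coefficients is at most $2N$ in absolute value.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $\beta\ge1$ be algebraic of degree $d$. Let $J$ be a base interval with $u=u(J)$, and
let $0\le t<t'\le L-u$. In the intersection of $J$ with one $(u+t)$-cell, a neuron of layer
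$u+t'$ has at most
\[
1+(2n)^{d+1}M^{-t}\rho^{-t'}
\]
breakpoints.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:diff} and~\eqref{eq:liouville}, any two of them are at distance at least
$\beta^{u+t}(2n)^{1-d}\rho^{t'-t}/n$. Divide the bound $|J|\le2n\beta^u$ by this distance
and use $\rho/\beta=1/M$.
\end{proof}

\paragraph{The Algorithm}
\begin{enumerate}
\item Compute $\Psi(x)$.
\item For each position of the window, list the $L$-cells by refinement, and compute the
label of each from its sign pattern.
\item Report that the network is not robust if one of these labels differs from $\Psi(x)$.
Otherwise report that it is robust.
\end{enumerate}

\paragraph{Complexity Analysis}
Under the hypothesis of Theorem~\ref{th:poly} we have $\rho=1$. Lemma~\ref{lem:sep} with
$t=0$, together with Lemmas~\ref{lem:cells} and~\ref{lem:base}, gives
\[
B_\lambda(n)\le(4n+1)\bigl(1+n+n(2n)^{d+1}\bigr)=O(n^{d+3}).
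\]
There are at most $n$ positions, so the algorithm runs in polynomial time. The lower bound
in the theorem is the case $\nu=\lfloor(d-1)/2\rfloor$ of the next lemma.

\begin{lemma}[Large Degree Forces Many Cells]\label{lem:degree}
Let $\nu\ge1$, and suppose that $\beta>1$ is not a root of a nonzero integer polynomial of
degree at most $2\nu$. Then $B_\lambda(n)=\Omega(n^{\nu/6})$, with a constant that depends
on $\lambda$ and $\nu$.
\end{lemma}

\begin{proof}
Let $G$ be a large power of two. There are $(G+1)^{2\nu+1}$ polynomials of degree at most
$2\nu$ with coefficients in $\{0,\dots,G\}$. Their values at $\beta$ are distinct and lie
in an interval of length $O(G)$. Subtracting the two closest gives a polynomial $P$ with
coefficients in $[-G,G]$ and $0<P(\beta)=O(G^{-2\nu})$.

Take $\nu$ blocks of $b=\nu\log_2G$ bits each, with $w=G^\nu$, $|S_j|=1$ and
$|U_j|=2\nu^2+1$. Then (ii) holds. Let $l_j$ be the first step of $U_j$, and let the numbers
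$\delta_i$ of block $j$ be
\[
2^{a}\beta^{l_j}P(\beta)^j,\qquad a=b-1,\dots,0 .
\]
Since $\deg P^j\le2\nu^2$ and $\|P^j\|=O(G^\nu)$, condition (iii) holds with
$H=O(G^{2\nu})$. Within a block, (i) holds with equality. Both $\delta_1$ and the ratio
$\delta_{i+1}/\delta_i$ at the boundary of two blocks are $O(G^\nu P(\beta))=O(G^{-\nu})$,
so (i) holds for large $G$.

Corollary~\ref{cor:schedule}(a) gives $G^{\nu^2}$ cells with size $O(G^{6\nu})$. Take the
largest power of two $G$ for which this size bound is at most $n$.
\end{proof}

\subsection{Problem 3: The Remaining Algebraic Gains}

Let $\beta>1$ be algebraic and neither Pisot nor Salem, so that $\rho<1$. Put
\[
\theta=\frac{\ln M}{\ln(M/\beta)}>1,\qquad\text{so that}\qquad
M=\rho^{-\theta}\quad\text{and}\quad\beta=\rho^{-(\theta-1)} .
\]

\subsubsection*{Membership in $\NPL$}

The bound of Lemma~\ref{lem:sep} now reads $1+(2n)^{d+1}\rho^{\theta t-t'}$. Let
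$E=O(\log n)$ be the least integer with $(2n)^{d+1}\rho^E<1$. The bound is less than $2$
whenever $t'\le\theta t-E$. Put
\[
F=\frac{E+1}{\theta-1},\qquad t_0=\lceil F\rceil+1,\qquad
t_{j+1}=\lfloor\theta t_j\rfloor-E .
\]
Then $t_{j+1}-F\ge\theta(t_j-F)$. So the sequence increases, and
$\theta^j\le t_j\le\theta^jt_0$. In particular, $t_\nu\ge L$ for
$\nu=\lceil\log_\theta L\rceil$.

Fix a base interval $J$ with $u=u(J)$, and read layer numbers above $L$ as $L$. Since
$\rho^{-t_0}=n^{O(1)}$, Lemma~\ref{lem:sep} with $t=0$ shows that $J$ meets $n^{O(1)}$ of
the $(u+t_0)$-cells. Next consider the intersection of $J$ with one $(u+t_j)$-cell. Each
neuron of layers $u+t_j+1,\dots,u+t_{j+1}$ has at most one breakpoint in it. By
Lemma~\ref{lem:cells}, the number of $(u+t_{j+1})$-cells that it meets is at most
\begin{equation}\label{eq:branch}
\min\{n+1,\ Nt_{j+1}\}.
\end{equation}

\paragraph{Certificate and Verifier}
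The certificate names a position, a base interval $J$, one of the $(u+t_0)$-cells that meet
$J$, and one subinterval in each of the $\nu$ further rounds. Each choice is an index into a
list of polynomial length. The verifier computes each list in polynomial time, from the
zones or by refinement of the interval chosen before. It accepts if the label of the last
interval differs from $\Psi(x)$. The certificate has $O(\log^2n)$ bits, and $n$ is at most
the length of the input.

\paragraph{Number of Cells}
Multiplying the bounds~\eqref{eq:branch}, we find that the logarithm of the number of
$L$-cells is at most
\begin{align}
O(\ln n)+\sum_{j=1}^{\nu}\ln(Nt_0\theta^j)
&\le\frac{2\ln L\ln N+\ln^2L}{2\ln\theta}+O(\ln n\ln\ln n)\notag\\
&\le\frac{\ln^2n}{2\ln\theta}+O(\ln n\ln\ln n).\label{eq:upper}
\end{align}
The last step uses $\ln L+\ln N\le\ln n$.

\subsubsection*{$\NPL$-Hardness Proof}

We first show that polynomials with bounded coefficients attain the rate $\rho^D$
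in~\eqref{eq:liouville}, and that they can be found efficiently.

\begin{lemma}[Small Values]\label{lem:small}
There are constants $H,C\ge2$ such that, for every $D\ge d$, some $P_D\in\Z[X]$ of degree at
most $D$ has coefficients in $[-H,H]$ and satisfies
\[
\rho^D/C\le P_D(\beta)\le C\rho^D .
\]
It can be computed in time polynomial in $D$.
\end{lemma}

\begin{proof}
Let $\Lambda_D=\Z+\Z\beta+\dots+\Z\beta^D$, a lattice of rank $d$ in $\Q(\beta)$. For
$\gamma\in\Q(\beta)$, let $\gamma_i$ be its image under $\beta\mapsto\beta_i$. Put
$Y_1=\rho^D$ and $Y_i=\max(1,|\beta_i|)^D$ for $i\ge2$. By the definition of $\rho$,
$\prod_iY_i=f_d^{-D}$. Give $\Lambda_D$ the Euclidean norm
$(\sum_i|\gamma_i|^2/Y_i^2)^{1/2}$.

\emph{A short vector.} The sublattice $\Lambda_{d-1}$ has covolume
$\Delta/\prod_iY_i=\Delta f_d^{\,D}$, where $\Delta=\prod_{i<j}|\beta_i-\beta_j|$. For
$e\ge d$, the quotient $\Lambda_e/\Lambda_{e-1}$ is generated by $\beta^e$. Its order is the
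least positive leading coefficient of an integer polynomial of degree $e$ that vanishes at
$\beta$, and this is $f_d$ by Gauss's lemma. So $\Lambda_D$ has covolume
$\Delta f_d^{\,d-1}$, which does not depend on $D$.

By Minkowski's theorem there are a constant $C_1$ and a nonzero $\gamma\in\Lambda_D$ with
$|\gamma_i|\le C_1Y_i$ for all $i$. We may assume $\gamma>0$. The first inequality
of~\eqref{eq:liouville} says that $\prod_i|\gamma_i|/Y_i\ge1$. Hence
$C_1^{1-d}\rho^D\le\gamma\le C_1\rho^D$.

\emph{Bounded coefficients.} Write $\gamma=P(\beta)$ with $P\in\Z[X]$ of degree at most
$D$. Let $\ell_1,\dots,\ell_d$ be the Lagrange polynomials for the nodes
$\beta_1,\dots,\beta_d$. Put $e_i=D-d+1$ if $|\beta_i|>1$ and $e_i=0$ otherwise, and let
\[
Q(X)=\sum_{i=1}^d\gamma_i\,(X/\beta_i)^{e_i}\,\ell_i(X).
\]
This polynomial has degree at most $D$. It is real, because complex conjugation permutes its
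terms. Its coefficients are $O(1)$, because $|\gamma_i|/|\beta_i|^{e_i}=O(1)$ for each $i$.
Since $Q(\beta_i)=\gamma_i=P(\beta_i)$ for all $i$, we have $P-Q=fG$ for some $G\in\R[X]$ of
degree at most $D-d$. Choose $G'\in\Z[X]$ of degree at most $D-d$ whose coefficients are
within $1$ of those of $G$. Then
\[
P_D=P-fG'=Q+f(G-G')
\]
has integer coefficients of size $O(1)$, and $P_D(\beta)=\gamma$.

\emph{Computation.} The Hermite normal form gives, in polynomial time, a basis of
$\Lambda_D$ written as integer combinations of $1,\beta,\dots,\beta^D$. Its $d\times d$
Gram matrix has constant determinant and entries bounded by $2^{D^{O(1)}}$, so its least
eigenvalue is at least $2^{-D^{O(1)}}$. Rounding the entries to polynomially many bits
therefore changes the quadratic form by a factor of at most $2$. The LLL
algorithm~\cite{lll} finds, in polynomial time, a nonzero vector whose length for the
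rounded form is within a factor $2^{(d-1)/2}$ of the shortest. This only changes $C_1$.
Finally, $G'$ is found by computing $G$ with polynomially many bits of precision.
\end{proof}

\paragraph{Reduction Construction}
Fix an integer $K\ge d$ with $C^2\rho^{K-1}\le1/2$. For each $\nu$ we construct a schedule
of width $1$ and height $H$.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4em]
\item \textbf{Blocks.} For $j=1,\dots,\nu$, block $J_j$ has $\lfloor j\log_2\theta\rfloor+1$
bits. The total number of bits satisfies $\frac12\nu^2\log_2\theta\le r=O(\nu^2)$.
\item \textbf{Periods.} The period $S_j$ has $2^{|J_j|}\le2\theta^j$ steps. If $l_j$ is the
step that follows it, then $U_j=\{l_j,\dots,l_j+\lceil(\theta-1)l_j\rceil+Kr\}$.
\item \textbf{Values.} For $i\in J_j$, put $\delta_i=\beta^{l_j}P_D(\beta)$ with
$D=\lceil(\theta-1)l_j\rceil+Ki$.
\end{enumerate}

\paragraph{Correctness of the Reduction}
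Conditions (ii) and (iii) hold by construction. Since $\beta^{l_j}=\rho^{-(\theta-1)l_j}$,
Lemma~\ref{lem:small} gives
\[
\rho^{Ki+1}/C\le\delta_i\le C\rho^{Ki},
\]
whichever block contains $i$. The choice of $K$ now gives (i). So
Corollary~\ref{cor:schedule} applies.

\paragraph{Complexity}
We have $l_1=O(1)$ and $l_{j+1}\le\theta l_j+Kr+2+2\theta^{j+1}$. Dividing by
$\theta^{j+1}$ and summing gives $l_j/\theta^j=O(j+r)$. Hence $T_0=O(\nu^2\theta^\nu)$.

A circuit with $m^{O(1)}$ gates and $O(\log^2m)$ inputs needs only $\nu=O(\log m)$. Then
$T_0=m^{O(1)}$, and Corollary~\ref{cor:schedule}(b) is a polynomial-time reduction.

Corollary~\ref{cor:schedule}(a) gives at least $\theta^{\nu^2/2}$ cells with size
$O(\nu^6\theta^\nu)$. This size is at most $n$ for a suitable
$\nu=(\ln n-6\ln\ln n)/\ln\theta-O(1)$. The resulting lower bound
matches~\eqref{eq:upper}, and we have proved the following.

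\begin{theorem}\label{th:quasi}
Let $\lambda$ be algebraic with $0<|\lambda|<1$, and suppose that $1/|\lambda|$ is neither a
Pisot nor a Salem number. Then $\UOP(\lambda)$ is $\NPL$-complete, and
\[
\ln B_\lambda(n)=\frac{\ln^2n}{2\ln\theta}+O(\ln n\ln\ln n),
\qquad\text{where}\quad\theta=\frac{\ln M}{\ln(|\lambda|M)} .
\]
\end{theorem}

\subsection{Problem 4: Arbitrary Real Gains}

The constant $1/(2\ln\theta)$ is unbounded on every subinterval of $(0,1)$. This leaves open
the possibility that a transcendental gain, or a gain of high precision chosen together with
the network, gives exponentially many cells. The next theorem excludes it.

\begin{theorem}\label{th:real}
For every $\eta>0$ there is a constant $C_\eta$ such that
$B_\lambda(n)\le\exp(C_\eta\ln^4n)$ for all real $\lambda$ with
$\eta\le|\lambda|\le1-\eta$. If a rational gain in this range is part of the input, then
robustness can be decided in time $\exp(C_\eta\ln^4n)$ times a polynomial in the length of
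the input.
\end{theorem}

\subsubsection*{Proof of Quasi-Polynomial-Time Solvability}

In this proof, implied constants depend only on $\eta$. Inequality~\eqref{eq:liouville} is
no longer available. In its place we show that the values in Lemma~\ref{lem:diff} have few
orders of magnitude. For $D\ge1$, define the finite set
\[
V_D=\{-\log_\beta|P(\beta)| \;:\; P\in\Z[X],\ \deg P\le D,\ \|P\|\le2n,\ P(\beta)\ne0\}.
\]

\begin{lemma}[Few Scales]\label{lem:scales}
The set $V_D$ is covered by $O(\log n)$ intervals of length $O(D\log n)$.
\end{lemma}

\begin{proof}
Put $H=2n$, and let $C$ be a large constant. Suppose that $P_1,\dots,P_K$ are polynomials as
in the definition of $V_D$, with $|P_{j+1}(\beta)|<H^{-CD}|P_j(\beta)|$ for all $j<K$. It
suffices to prove $K=O(\log H)$, because we can then cover $V_D$ greedily from the left.

Let $G_j\in\Z[X]$ be the primitive greatest common divisor of $P_j,\dots,P_K$. Then $G_j$
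divides both $P_j$ and $G_{j+1}$ in $\Z[X]$. By Section~\ref{sec:alg}, every divisor of
$P_j$ in $\Z[X]$ has norm at most $2^DH$. Applying this to $P_j/G_j$ gives
\begin{equation}\label{eq:gcd1}
|P_j(\beta)|\le2^DH\beta^D\,|G_j(\beta)|.
\end{equation}
For the reverse inequality, write $G_j=\sum_{i\ge j}A_iP_i$ with $A_i\in\Q[X]$. Reduce each
$A_i$ with $i>j$ modulo $P_j$, and adjust $A_j$ accordingly. Then every term has degree at
most $2D$. So $G_j$ is a rational combination of at most $2D+1$ linearly independent
polynomials $X^aP_i$, each with $i\ge j$ and of degree at most $2D$. Apply Cramer's rule to
a nonsingular square subsystem. The denominator is a nonzero integer, and each numerator is
at most the product of the norms of its columns, which is at most $H^{2D}\cdot2^DH$. Since
$|P_i(\beta)|\le|P_j(\beta)|$ for $i\ge j$, we obtain
\begin{equation}\label{eq:gcd2}
|G_j(\beta)|\le(2D+1)\,2^DH^{2D+1}\beta^{2D}\,|P_j(\beta)|.
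\end{equation}

Put $\xi=\min\{1,(\beta-1)/2\}$. If $C$ is large enough, \eqref{eq:gcd1}
and~\eqref{eq:gcd2} give $|(G_{j+1}/G_j)(\beta)|<\xi^D$. The polynomial $G_{j+1}/G_j$ has
integer coefficients and degree at most $D$, so it has a root within distance $\xi$ of
$\beta$. The product of these $K-1$ quotients divides $P_K$. Hence $P_K$ has at least $K-1$
roots of modulus at least $(\beta+1)/2$, counted with multiplicity, and
\[
\Bigl(\frac{\beta+1}{2}\Bigr)^{K-1}\le M(P_K)\le H .\qedhere
\]
\end{proof}

Say that an interval $I$ has \emph{level} $v\in\R\cup\{\infty\}$ if it lies in an $L$-cell,
or if it lies in an $l$-cell with $l<L$ and $|I|\le\beta^{l-v}$. It then has every smaller
level too. Base intervals have level $-\log_\beta(2n)$, and an interval of level $\infty$
lies in an $L$-cell. Put $E=\log_\beta n$.

\begin{lemma}[Raising the Level]\label{lem:move}
Let $I$ have level $v$, and suppose that $V_D$ does not meet $[v-E,v')$, where
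$v<v'\le\infty$. Then $I$ can be partitioned into at most $4n+1$ intervals of level
$\min\{v',v+D\}$. If $D\ge L$, they have level $v'$.
\end{lemma}

\begin{proof}
We may assume that $I$ lies in an $l$-cell with $l<L$ and $|I|\le\beta^{l-v}$. Let $c\ne c'$
be breakpoints in $I$ of one neuron of layers $l+1,\dots,\min\{l+D,L\}$. By
Lemma~\ref{lem:diff}, $|m_k||c-c'|=\beta^{l-\omega}$ for some $\omega\in V_D$. The left side
is at most $n\beta^{l-v}$, so $\omega\ge v-E$, and hence $\omega\ge v'$. The breakpoints of
the neuron in $I$ therefore lie in one closed interval of length at most $\beta^{l-v'}$.

Cut $I$ at the endpoints of these at most $n$ short intervals, keeping each endpoint as a
part of its own. A part inside a short interval has level $v'$. Any other part contains no
breakpoint of these layers, so it lies in a $\min\{l+D,L\}$-cell. It has level $v+D$, and it
has level $\infty$ if $D\ge L$.
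\end{proof}

\paragraph{Complexity Analysis}
Call $v$ \emph{$D$-blocked} if $V_D$ meets $[v-E,v+D]$. A $D$-blocked number is also
$2D$-blocked. Let $D^*$ be the least power of two with $D^*\ge L$. Start with the base
intervals and $v=-\log_\beta(2n)$. While $v<\infty$, refine all current intervals by
whichever of the following moves applies.

\begin{enumerate}[label=(\alph*)]
\item If $v$ is $1$-blocked, refine each interval by one more layer, and replace $v$ by
$v+1$.
\item If $v$ is $2D$-blocked but not $D$-blocked, for a power of two $D<D^*$, apply
Lemma~\ref{lem:move} with $v'=v+D$, and replace $v$ by $v'$.
\item If $v$ is not $D^*$-blocked, let $v'$ be the least element of $V_{D^*}$ above $v$, or
$\infty$ if there is none. Apply Lemma~\ref{lem:move} with $D^*$, and replace $v$ by $v'$.
\end{enumerate}

Every move increases $v$, leaves all intervals with level $v$, and multiplies their number
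by at most $4n+1$. By Lemma~\ref{lem:scales}, the $2D$-blocked numbers are covered by
$O(\log n)$ intervals of length $O(D\log n)$. Moves of kind (b) with a given $D$ start at
such numbers, at least $D$ apart, so there are $O(\log^2n)$ of them. The same count applies
to kind (a). Since $D$ takes $O(\log n)$ values, kinds (a) and (b) account for $O(\log^3n)$
moves. A move of kind (c) ends at $\infty$ or at a $D^*$-blocked number, so no two such
moves are consecutive.

The process therefore reaches level $\infty$ after $O(\log^3n)$ moves, and
$B_\lambda(n)\le(4n+1)^{O(\log^3n)}$. The algorithm of Problem~2 takes polynomial time per
cell. This proves Theorem~\ref{th:real}.

\begin{corollary}[Gains with Polynomially Many Cells]
For real $\lambda$, the function $B_\lambda$ is polynomially bounded if and only if
$\lambda=0$, or $1/|\lambda|$ is $1$, a Pisot number or a Salem number. It is
quasi-polynomially bounded if and only if $|\lambda|\le1$.
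\end{corollary}

\begin{proof}
If $\lambda$ is transcendental and $|\lambda|<1$, then Lemma~\ref{lem:degree} applies for
every $\nu$, so $B_\lambda(n)=n^{\omega(1)}$. The remaining claims follow from
Theorems~\ref{th:np}--\ref{th:real}.
\end{proof}

We do not know whether the exponent $4$ in Theorem~\ref{th:real} is optimal.

\subsection{Example: Nearby Gains with Different Complexity}

\subsubsection{Setup}

Let $\lambda=q/p$ with coprime integers $0<q<p$. Then $f=qX-p$, $M=p$ and $\rho=1/q$.
Suppose that a program learns a bit of the colour in step $l$. By step $l'$ it can use this
bit to shift a register by $\sum_{i=l}^{l'}a_i\beta^i$, with integers $a_i$. Every such
shift is an integer multiple of $p^l/q^{l'}$.

\subsubsection{Analysis of the Delay}

For $\lambda=1/2$ the shift is a multiple of $2^l$, however long the program waits. So it is
never small enough to remove the bit from a colour in $[0,1]$.

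For $\lambda=2/3$ we have $\beta=3/2$, and small values are available:
\[
2-\beta=\tfrac12,\qquad 1+\beta-\beta^2=\tfrac14,\qquad \beta^3-\beta^2-1=\tfrac18 .
\]
A nonzero shift smaller than $1$ still requires $l'>l\log_23$. So $L$ layers have room for
only about $\log_\theta L$ rounds of reading and subtracting, where $\theta=\log_23$. Each
round extracts $O(\log n)$ bits. Table~\ref{tab:gains} lists this case and some others.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda$ & $f$ & $\theta$ & $B_\lambda(n)$ & $\UOP(\lambda)$\\
\hline
$0$ & -- & -- & $O(n)$ & in $\mathbf P$~\cite{gd}\\
$1/2$ & $X-2$ & -- & $O(n^4)$ & in $\mathbf P$\\
$(\sqrt5-1)/2$ & $X^2-X-1$ & -- & $O(n^5)$ & in $\mathbf P$\\
$2/3$ & $2X-3$ & $\log_23$ & $n^{(1.08\ldots+o(1))\ln n}$ & $\NPL$-complete\\
$1/\sqrt2$ & $X^2-2$ & $2$ & $n^{(0.72\ldots+o(1))\ln n}$ & $\NPL$-complete\\
$9/10$ & $9X-10$ & $\log_910$ & $n^{(10.6\ldots+o(1))\ln n}$ & $\NPL$-complete\\
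$1$ & $X-1$ & -- & $O(n^4)$ & in $\mathbf P$\\
$2$ & $2X-1$ & -- & $2^{\Theta(n)}$ & $\NP$-complete\\
\hline
\end{tabular}
\caption{Uniform occlusion for several gains, in increasing order.}
\label{tab:gains}
\end{table}

The last row also limits the row above it. By~\eqref{eq:unroll}, a network of gain $2$ is
equivalent to a network with identity shortcuts in which $W^ls^l$ is multiplied by $2^{-l}$.
So Theorem~\ref{th:poly} does not extend to arbitrary scale factors on the binary branches,
such as batch normalization of unbounded precision would supply, unless $\mathbf P=\NP$.

\begin{thebibliography}{99}

\bibitem{adj} S.~Akiyama, P.~Drungilas and J.~Jankauskas. Height reducing problem on
algebraic integers. \emph{Functiones et Approximatio Commentarii Mathematici} 47, 2012.

\bibitem{bmm} P.~L.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for
piecewise polynomial networks. \emph{Neural Computation} 10, 1998.

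\bibitem{bg} E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge
University Press, 2006.

\bibitem{cheng} C.-H.~Cheng, G.~N\"uhrenberg, C.-H.~Huang and H.~Ruess. Verification of
binarized neural networks via inter-neuron factoring. arXiv:1710.03107, 2017.

\bibitem{dt} J.~D\'iaz and J.~Tor\'an. Classes of bounded nondeterminism.
\emph{Mathematical Systems Theory} 23, 1990.

\bibitem{feng} D.-J.~Feng. On the topology of polynomials with bounded integer
coefficients. \emph{Journal of the European Mathematical Society} 18, 2016.

\bibitem{garsia} A.~M.~Garsia. Arithmetic properties of Bernoulli convolutions.
\emph{Transactions of the American Mathematical Society} 102, 1962.

\bibitem{gelfond} A.~O.~Gelfond. \emph{Transcendental and Algebraic Numbers}. Dover, 1960.

\bibitem{gd} H.~Goyal and S.~Dutta. Some complexity results for robustness verification of
binarized neural networks. arXiv:2606.18918, 2026.

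\bibitem{occrob} X.~Guo, Z.~Zhou, Y.~Zhang, G.~Katz and M.~Zhang. OccRob: Efficient
SMT-based occlusion robustness verification of deep neural networks. arXiv:2301.11912, 2023.

\bibitem{he} K.~He, X.~Zhang, S.~Ren and J.~Sun. Identity mappings in deep residual
networks. In \emph{ECCV}, 2016.

\bibitem{bnn} I.~Hubara, M.~Courbariaux, D.~Soudry, R.~El-Yaniv and Y.~Bengio. Binarized
neural networks. In \emph{NeurIPS}, 2016.

\bibitem{karras} T.~Karras, S.~Laine, M.~Aittala, J.~Hellsten, J.~Lehtinen and T.~Aila.
Analyzing and improving the image quality of StyleGAN. In \emph{CVPR}, 2020.

\bibitem{kf} C.~M.~R.~Kintala and P.~C.~Fischer. Refining nondeterminism in relativized
polynomial-time bounded computations. \emph{SIAM Journal on Computing} 9, 1980.

\bibitem{kong} I.~Kong, J.~Chen, S.~Langer and J.~Schmidt-Hieber. On the expressivity of
deep Heaviside networks. arXiv:2505.00110, 2025.

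\bibitem{lll} A.~K.~Lenstra, H.~W.~Lenstra, Jr.\ and L.~Lov\'asz. Factoring polynomials with
rational coefficients. \emph{Mathematische Annalen} 261, 1982.

\bibitem{bireal} Z.~Liu, B.~Wu, W.~Luo, X.~Yang, W.~Liu and K.-T.~Cheng. Bi-Real Net:
Enhancing the performance of 1-bit CNNs with improved representational capability and
advanced training algorithm. In \emph{ECCV}, 2018.

\bibitem{nguyen} D.~A.~Nguyen, E.~Araya, A.~Fono and G.~Kutyniok. Time to spike?
Understanding the representational power of spiking neural networks in discrete time. In
\emph{ICML}, 2025. arXiv:2505.18023.

\end{thebibliography}
\end{document}
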